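# Similar tests for monotonicity of regression functions: existence and optimal power

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test for monotonicity is similar if it rejects with the same probability $\alpha$ under every increasing regression function. We determine the cost of this property for randomized tests, an equidistant design and i.i.d. errors with known density $f$. If $f$ has finite Fisher information, tests whose level converges uniformly to $\alpha$ have trivial power against $n^{-1/2}$-alternatives. If the level may deviate from $\alpha$ by $\eta$, the best limiting power against a decreasing local alternative at standardized distance $d$ is
$$\alpha+(1-\alpha)\,\Phi\Big(d-\tfrac2\pi\sqrt{2\log(1/\eta)}\Big)+o(1),\qquad\eta\to0.$$
For every $f$, either all exactly similar tests are powerless or some are consistent against all continuous alternatives. Under a moment condition and regular decay of the characteristic function, Krein's logarithmic integral decides which case occurs. For two classes of densities we find the optimal detection rate of exactly similar tests. It is $n^{-1/3}$ for Laplace errors and $(\log n)^{-(1-\gamma)/\gamma}$ for symmetric stable errors of index $\gamma<1$.

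AMS Classification: 62G10, 62G08, 62C20

Keywords and Phrases: local alternatives, monotone rearrangements, power envelope, prediction theory, similar tests

## 1 Introduction

Let $m$ be a nonparametric regression function. We study tests of
$$H_0:\ m\text{ is increasing}$$
whose rejection probability under $H_0$ does not depend on $m$.

The standard tests are calibrated at a constant function and are conservative elsewhere; see Hall and Heckman (2000), Dümbgen and Spokoiny (2001) and Baraud, Huet and Laurent (2005). Chetverikov (2019) and Fang and Seo (2021) reduce this effect with data-dependent critical values. Birke and Neumeyer (2013) aim to remove it. They use residuals from the increasing rearrangement of a kernel estimator and stress two features: the null limit is free of $m$, and alternatives of order $n^{-1/2}$ are detected. Their limit theorem concerns a fixed $m$ with positive derivative, and rearrangements of flat functions need a separate theory (Dette, Kroll and Volgushev, 2026). This leaves the question whether any test can be free of $m$ on the whole null hypothesis, and how powerful it can be.

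For normal errors, completeness rules out nontrivial exactly similar tests. Related negative results for Gaussian or asymptotically Gaussian inequality problems are due to Lehmann (1952), Andrews (2012) and Hirano and Porter (2012). We know of no earlier work that gives the optimal power under approximate similarity, or that treats existence and rates of exactly similar monotonicity tests for general errors.

Our starting point is that the power function of a similar test, minus $\alpha$, is a convolution with the error density that vanishes on a half-line. Such functions are the subject of linear prediction theory. This connection gives three results.

1. For normal errors, and asymptotically for all errors with finite Fisher information, we find the power envelope of approximately similar tests against decreasing alternatives as the tolerance tends to zero.
2. For every error density, exactly similar tests obey a zero–one law. Under the regularity condition (A2) below, the criterion is the one of Krein (1945) for a stationary process to be nondeterministic.
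3. For two classes of densities we obtain matching upper and lower bounds on the detection rate of exactly similar tests. For the first class we also find the minimax rate in the supremum distance between $m$ and its increasing rearrangement.

Section 2 fixes the model and Section 3 constructs the tests. The theorems are in Section 4, followed by examples and open points in Sections 5 and 6. The appendix contains the proofs.

## 2 Model and assumptions

We observe
$$Y_i=\theta_i+\varepsilon_i,\qquad\theta_i=m(i/n),\qquad i=1,\dots,n,$$
where the errors are i.i.d. with known density $f$ and characteristic function $\hat f$. Upper bounds on power remain true when $f$ is unknown. "Increasing" means nondecreasing, and $m_I$ is the increasing rearrangement of $m$. The letters $c,C$ denote positive constants not depending on $n$.

Fix $\alpha\in(0,1)$. A test $\varphi:\mathbb R^n\to[0,1]$ is *$\eta$-similar* if
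$$\sup_{m\text{ increasing}}|E_m\varphi-\alpha|\le\eta,$$
and *similar* if this holds with $\eta=0$. A sequence of tests is *asymptotically $\eta$-similar* if the limit superior of the left side is at most $\eta$.

By *local alternatives* we mean
$$m_n=m_0+\delta_n\Delta,\qquad 0<\delta_n\to0.\tag{2.1}$$
Here $m_0$ is increasing and $\Delta$ is continuous on $[0,1]$, and on some interval $m_0$ is constant while $\Delta$ is not increasing. We call $r_n$ the *detection boundary of similar tests* if both of the following hold.

- Whenever $\delta_n/r_n\to\infty$, one sequence of similar tests has power tending to one at (2.1) for all such $(m_0,\Delta)$.
- Whenever $\delta_n/r_n\to0$, the power of every sequence of similar tests at (2.1) tends to $\alpha$.

Each of the following conditions is used only where it is named.

**(A1)** $f$ is absolutely continuous and $I(f)=\int f'^2/f<\infty$.

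**(A2)** $E|\varepsilon_1|^p<\infty$ for some $p>0$, and
$$c\,e^{-C\omega(|t|)}\le|\hat f(t)|\le C\,e^{-\omega(|t|)},\qquad t\in\mathbb R,$$
for an increasing function $\omega\ge0$ such that $u\mapsto\omega(e^u)$ is convex.

**(A3)** $f$ is bounded, continuous and positive. Put $\|u\|_*^2=\int u^2/f_*$, where $f_*(y)=\inf_{|t|\le1}f(y-t)$. There are $\nu>2$, an integer $r<\nu/2$ and functions $f_1,\dots,f_r$ with $\|f_j\|_*<\infty$ such that
$$|\hat f(t)|\ge c(1+|t|)^{-(\nu+1)/2}\quad(t\in\mathbb R),\qquad
\Big\|f(\cdot-t)-f-\sum_{j=1}^rt^jf_j\Big\|_*\le C|t|^{\nu/2}\quad(|t|\le1).$$

Condition (A3) says that $f$ has exactly $\nu/2$ derivatives in quadratic mean. For the Laplace density, $\nu=3$.

## 3 Test statistics

Let $\kappa$ be a fixed $C^\infty$ probability density on $\mathbb R$ supported in $[0,1]$, with distribution function $K$ and Laplace transform $\tilde\kappa(\zeta)=\int e^{-\zeta u}\kappa(u)\,du$.

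For a set of $N$ observations, the *pilot estimate* $\hat m$ solves $\sum_i\{\arctan(Y_i-\hat m)-E\arctan\varepsilon_1\}=0$. The function $t\mapsto E\arctan(\varepsilon_1+t)$ has a positive continuous derivative. Hoeffding's inequality therefore gives, for $0<\delta\le1$,
$$P\big(\min_i\theta_i-\delta\le\hat m\le\max_i\theta_i+\delta\big)\ge1-2e^{-cN\delta^2}.\tag{3.1}$$

### 3.1 Approximately similar tests

Let $Z$ be standard normal and define
$$\Pi_\eta(d)=\sup\big\{E\varphi(d+Z):\ 0\le\varphi\le1,\ |E\varphi(\tau+Z)-\alpha|\le\eta\text{ for all }\tau\le0\big\},$$
$$a=\sqrt{2\log(1/\eta)},\qquad D_\eta=\frac{2a}\pi,\qquad B_\eta(d)=\alpha+(1-\alpha)\Phi(d-D_\eta).$$
The obvious test rejects above $a$ and randomizes below $a$. We show that the threshold can be lowered to $D_\eta$. For $\operatorname{Re}\zeta>0$ put
$$A(\zeta)=\frac{\log(\zeta+i)-\log(\zeta-i)}{2i},\qquad
\Lambda(\zeta)=\frac12+\frac{\zeta-(1+\zeta^2)A(\zeta)}\pi,\qquad
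\Omega(\zeta)=e^{-a^2\Lambda(\zeta/a)},$$
with principal logarithms. On the imaginary axis we use boundary values. With $\varrho=a^{-1/4}$, let
$$R_\eta(y)=\frac1{2\pi}\int\tilde\kappa(i\varrho t)\Big[\Omega(it)e^{t^2/2}I\{|t|\le a\}-e^{-iD_\eta t}\Big]\frac{e^{ity}}{it}\,dt,\tag{3.2}$$
$$\varphi_\eta(y)=\alpha+(1-\alpha)\frac{K((y-D_\eta)/\varrho)+R_\eta(y)}{1+\|R_\eta\|_\infty}.$$

**Lemma 3.1** *For small $\eta$, $\varphi_\eta$ is a uniformly continuous test with $|E\varphi_\eta(\tau+Z)-\alpha|\le\eta$ for all $\tau\le0$. As $\eta\to0$, both $E\varphi_\eta(d+Z)$ and $\Pi_\eta(d)$ equal $B_\eta(d)+o(1)$, uniformly in $d\ge0$.*

### 3.2 Exactly similar tests

For $0<\delta\le1/2$, call a bounded measurable function $g$ a *$\delta$-detector* for $\varepsilon_1$ if $G(\theta)=Eg(\theta+\varepsilon_1)$ satisfies
$$G=0\ \text{ on }(-\infty,0],\qquad G\ge1\ \text{ on }[\delta,1/\delta].$$
Its *cost* is $\|g\|_\infty+\sup_\theta Eg^2(\theta+\varepsilon_1)$.

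Thresholding an average of detector values would destroy the exact zero mean. We use a leave-one-out statistic instead. For $|Z_1|,\dots,|Z_N|\le b\le1/6$, put $S=\sum Z_i$, $V=\sum Z_i^2$ and
$$T=\frac1{1+6b}\sum_{i=1}^NZ_i\,\chi(S-Z_i)\,w(V-Z_i^2),\tag{3.3}$$
where $\chi(s)=s/\max(1,s^2)$ and $w(v)=\min\{1,(2-v/b)_+\}$. Sums of this form are the unbiased estimators of zero described by Hoeffding (1977). They also underlie Stein's method.

**Lemma 3.2** *Always $-6b\le T\le1$. If $S\ge1$ and $V\le b$, then $T\ge(1-6b)/(1+6b)$. If the $Z_i$ are independent and centered, then $ET=0$.*

Let $g$ and $\tilde g$ be $\delta$-detectors for $\varepsilon_1$ and $-\varepsilon_1$, both of cost at most $M(\delta)$. Divide $(0,1]$ into cells $I_k=((k-1)h,kh]$, where $1/h\ge6$ is an integer. Set $b=4\{M(\delta)/(nh)\}^{1/2}$. If $b>\alpha/6$, put $\varphi_{h,\delta}\equiv\alpha$. Otherwise proceed as follows.

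1. Compute the pilot estimate $\hat m_k$ from the observations with odd index in $I_k$.
2. Choose $1<k<l<1/h$ maximizing $\min(\hat m_{k-1},\hat m_{k+1})-\max(\hat m_{l-1},\hat m_{l+1})$. Let $\hat c$ be the average of this minimum and this maximum.
3. Compute $T$ from the variables $2g(Y_i-\hat c)/N$, over the $N$ even indices in $I_k$. Compute $T'$ from $2\tilde g(\hat c-Y_j)/N'$, over the $N'$ even indices in $I_l$.
4. Put $\varphi_{h,\delta}=\alpha+(1-\alpha)TT'$.

**Lemma 3.3** *The test $\varphi_{h,\delta}$ is similar. Suppose that $b\le\alpha/6$, that $\sup m-\inf m\le1/\delta$, and that for some $\xi\ge\delta$:*

*(D1) on any three consecutive cells, $m$ is uniformly within $\xi$ of a monotone function;*

*(D2) the infimum of $m$ over some three consecutive cells exceeds its supremum over three later consecutive cells by at least $10\xi$.*

*Then $E_m\varphi_{h,\delta}\ge1-28b-2h^{-1}e^{-cnh\delta^2}$.*

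## 4 Main results

We begin with approximate similarity.

**Theorem 4.1**

**(i)** *Let the errors be $N(0,\sigma^2)$ and let $\theta$ not be increasing. Let $\sigma d_-$ be the Euclidean distance from $\theta$ to the increasing vectors. Let $\sigma d_+$ be the least norm of an increasing vector $v$ for which $\theta+v$ is increasing. For all $n$ and $\eta$, the best power of $\eta$-similar tests at $\theta$ lies between $\Pi_\eta(d_-)$ and $\Pi_\eta(d_+)$. For decreasing $\theta$ we have $d_-=d_+$, so the best power is $B_\eta(d_-)+o(1)$ as $\eta\to0$, uniformly in $n$ and $\theta$.*

**(ii)** *Assume (A1). Let $\Delta$ be continuous, decreasing and nonconstant, and put $d^2=I(f)\int(\Delta-\int\Delta)^2$. The supremum of the limiting powers of asymptotically $\eta$-similar tests at $n^{-1/2}\Delta$ is $B_\eta(d)+o(1)$ as $\eta\to0$, uniformly in $\Delta$.*

**(iii)** *Assume (A1). For increasing $m_0$ and continuous $\Delta$, the power of asymptotically $0$-similar tests at $m_0+n^{-1/2}\Delta$ tends to $\alpha$. This also holds for i.i.d. covariates that have a density on $[0,1]$ and are independent of the errors.*

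The next theorem concerns the existence of useful similar tests.

**Theorem 4.2** *For every error density exactly one of the following holds.*

**(T)** *For every $n$, every similar test has power $\alpha$ at every $m$.*

**(C)** *There is a sequence of similar tests that is consistent against every continuous $m$ which is not increasing.*

*Case (C) holds if*
$$\int_{\mathbb R}\frac{\log|\hat f(t)|}{1+t^2}\,dt>-\infty.\tag{4.1}$$
*Under (A2), condition (4.1) is also necessary for (C).*

We turn to rates. For $0<\beta\le1$ let $\mathcal H(\beta,L)$ consist of the functions with $|m(x)-m(y)|\le L|x-y|^\beta$. For $1<\beta\le2$ we require $|m'|\le L$ and $|m'(x)-m'(y)|\le L|x-y|^{\beta-1}$.

**Theorem 4.3**

**(i)** *Under (A3), the detection boundary of similar tests is $n^{-1/\nu}$. Moreover, if $\varphi$ is similar, $m_0$ is increasing and $\|m-m_0\|_\infty\le1$, then*
$$|E_m\varphi-\alpha|^2\le\exp\Big(C\sum_{i=1}^n|m(i/n)-m_0(i/n)|^\nu\Big)-1.\tag{4.2}$$

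**(ii)** *Assume (A3), $0<\beta\le2$ and $L>0$. Consider the functions $m\in\mathcal H(\beta,L)$ with*
$$\|m-m_I\|_\infty\ge x_n\,n^{-\beta/(\nu\beta+1)},\qquad x_n>0.$$
*If $x_n\to\infty$, there are similar tests whose power tends to one uniformly on this set. If $x_n\to0$, the set contains a sequence along which the power of all similar tests tends to $\alpha$.*

**(iii)** *Under (A2) with $\omega(t)=ct^\gamma$, $0<\gamma<1$, the detection boundary of similar tests is $(\log n)^{-(1-\gamma)/\gamma}$.*

Under (A3) the cost of approximate similarity grows with $\log(1/\eta)$ until it reaches the cost of exact similarity. The last theorem describes this transition up to a factor $\sqrt{\log n}$.

**Theorem 4.4** *Assume (A3), let $0<\eta_n\to0$ and put $\lambda_n=\log(1/\eta_n)$. There are $\eta_n$-similar tests with power tending to one at (2.1) if*
$$\delta_n\big/\min\{(\lambda_n/n)^{1/2},\,n^{-1/\nu}\}\to\infty.$$
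*The power of all $\eta_n$-similar tests at (2.1) tends to $\alpha$ if*
$$\delta_n\big/\min\{(\lambda_n/(n\log n))^{1/2},\,n^{-1/\nu}\}\to0.$$

**Remark 4.5** Theorem 4.1(iii) is the asymptotic form of the completeness argument. Under (A1), it shows that no test has both features sought by Birke and Neumeyer (2013) if the first is to hold uniformly over $H_0$. This does not conflict with their pointwise limit theorem.

**Remark 4.6** One might require level $\alpha$ only on the boundary of $H_0$, that is, at increasing vectors with a tie. An increasing vector with bounded range reaches this boundary when one coordinate moves by $O(1/n)$. That changes the law of the data by $o(1)$ in total variation. The upper bounds on power in Theorem 4.1(ii) and (iii) use only bounded sequences of null functions, so they hold under the weaker requirement too.

**Remark 4.7** The $L^2$-distance from $f(\cdot-\delta)$ to the span of $\{f(\cdot-\theta):\theta\le0\}$ is the error in predicting, $\delta$ time units ahead, a stationary process with spectral density $|\hat f|^2/2\pi$. Condition (4.1) is Krein's criterion for this error to be positive. Nyman (1950) studies the corresponding completeness problem in $L^1$. The constant in Theorem 4.1 is a truncated integral of the same kind for the normal law:
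$$D_\eta=\frac1\pi\int_{\mathbb R}\frac{\min\{t^2/2,\ \log(1/\eta)\}}{t^2}\,dt.$$

## 5 Examples

| Error law | Detection boundary of similar tests |
|---|---|
| normal, logistic, Student's $t$, Cauchy | none: case (T) |
| symmetric stable, index $\gamma<1$ | $(\log n)^{-(1-\gamma)/\gamma}$ |
| sum of $j$ i.i.d. Laplace variables | $n^{-1/(4j-1)}$ |
| $f(y)\propto e^{-\lvert y\rvert^p}$, $\tfrac12<p<2$, $p\ne\tfrac32$ | $n^{-1/(2p+1)}$ |

The first two rows satisfy (A2), with $\omega$ proportional to $t^2$, $t$ or $t^\gamma$.

In the third row, $\hat f(t)=(1+t^2)^{-j}$, and $f$ is $e^{-|y|}$ times a positive polynomial in $|y|$. Its first discontinuous derivative has order $r=2j-1$. The Taylor remainder is $O(|t|^r)$ on an interval of length $|t|$. Elsewhere it contributes $O(|t|^{r+1})$ to $\|\cdot\|_*$. So (A3) holds with $\nu=4j-1$.

In the last row, $\hat f$ is proportional to a symmetric $p$-stable density, so $\hat f(t)\asymp(1+|t|)^{-p-1}$. Take $r=\lfloor p+\frac12\rfloor$ and $f_j=(-1)^jf^{(j)}/j!$. Near zero, $|f^{(j)}(y)|\le C|y|^{p-j}$ for $j\ge1$. Bound the terms of the remainder separately on $|y|\le2|t|$, and use Taylor's formula on $|y|>2|t|$. Both regions contribute $O(|t|^{2p+1})$ to the squared norm, which gives $\nu=2p+1$.

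For $p<1/2$, $n^{-1/(2p+1)}$ is the classical rate for locating a cusp (Ibragimov and Has'minskii, 1981). For $p>1/2$ ordinary procedures attain $n^{-1/2}$ from the smooth part of $f$. In the range shown in the table, similar tests remain tied to the cusp rate.

Finally, every density that vanishes on a half-line satisfies (4.1), because $\hat f$ is then bounded and analytic in a half-plane. Exponential and uniform errors therefore belong to case (C).

## 6 Conclusion

For errors with finite Fisher information, $n^{-1/2}$-power requires a null rejection probability that varies with $m$. Theorem 4.1 quantifies this trade-off. Whether the dependence on $m$ can be removed exactly, and at which rate, is decided by the smoothness of the error density.

Our tests are randomized and use the error density. They serve to show that the bounds are attained. We have not settled the necessity of (4.1) without (A2), the borderline case $p=3/2$, the factor $\sqrt{\log n}$ in Theorem 4.4, or the exact envelope when $d_-<d_+$.

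## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** We have $0\le\operatorname{Re}A\le\pi/2$. For real $t$,
$$A(it)=\frac\pi2-i\operatorname{artanh}t\quad(|t|<1),\qquad A(it)=-i\operatorname{artanh}(1/t)\quad(|t|>1).$$
The function $\Lambda$ is bounded and continuous on the closed right half-plane, and $\Lambda'=\frac2\pi(1-\zeta A)$. It extends analytically across $0$, and
$$\operatorname{Re}\Lambda(it)=\tfrac12\min(t^2,1),\qquad\Lambda(\zeta)=\tfrac2\pi\zeta-\tfrac12\zeta^2+O(|\zeta|^3).\tag{A.1}$$
In particular $|\Omega(it)|=\max(e^{-t^2/2},\eta)$.

*The test $\varphi_\eta$.* For $|t|\le a$, the number $\Omega(it)e^{t^2/2}$ has modulus one and argument $-D_\eta t+O(|t|^3/a)$. For $a\ge1$ the bracket in (3.2) is therefore bounded by $C|t|^3/a$ on all of $\mathbb R$. Hence $R_\eta$ is uniformly continuous and
$$\|R_\eta\|_\infty\le C/(a\varrho^3)=Ca^{-1/4}.$$
It is real by conjugate symmetry. Thus $0\le\varphi_\eta\le1$ for small $\eta$, and $E\varphi_\eta(d+Z)=B_\eta(d)+O(a^{-1/4})$ uniformly in $d$.

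Put $\psi(y)=K((y-D_\eta)/\varrho)+R_\eta(y)$. Apply the inversion formula to the difference of the distribution functions $\tau\mapsto EK((\tau+Z-D_\eta)/\varrho)$ and $\tau\mapsto K(\tau/\varrho)$. Adding $ER_\eta(\tau+Z)$ gives
$$E\psi(\tau+Z)=K(\tau/\varrho)+\frac1{2\pi}\int\tilde\kappa(i\varrho t)\big[\Omega(it)I\{|t|\le a\}-1\big]\frac{e^{it\tau}}{it}\,dt.$$
The function $\tilde\kappa(\varrho\zeta)(\Omega(\zeta)-1)/\zeta$ belongs to the Hardy space $H^2$ of the right half-plane and is integrable on the imaginary axis. Without the indicator, the integral would therefore vanish for $\tau\le0$. So for $\tau\le0$ and small $\eta$,
$$|E\psi(\tau+Z)|\le\frac\eta{2\pi}\int_{|t|>a}|\tilde\kappa(i\varrho t)|\frac{dt}{|t|}\le\eta.$$

*The upper bound.* Let $\varphi$ satisfy the constraints defining $\Pi_\eta$. Then $Q(\tau)=E\varphi(\tau+Z)-\alpha$ extends to an entire function with $|Q(x+iy)|\le e^{y^2/2}$.

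The function $\operatorname{Im}\Lambda'$ is bounded. For $|t|<1$ we have $\operatorname{Im}\Lambda'(it)=-t$, while for $|t|>1$ the value $\Lambda'(it)$ is real and negative. The bounded harmonic function
$$U=\operatorname{Re}(\zeta\Lambda'-\Lambda)=\operatorname{Re}(\Lambda+2A/\pi)-1$$
has boundary values $t^2/2$ for $|t|<1$ and $-1/2$ for $|t|>1$. Hence the subharmonic function $\log|Q(a\Lambda')|-a^2U$ is bounded above. Its boundary values are nonpositive except possibly at $\pm i$ and $\infty$. The extended maximum principle gives
$$|Q(a\Lambda'(\zeta))|\le e^{a^2U(\zeta)},\qquad\operatorname{Re}\zeta>0.\tag{A.2}$$
By (A.1), for fixed $z$ with $\operatorname{Re}z>0$ and $a\to\infty$,
$$a\Lambda'(z/a)=D_\eta-z+o(1),\qquad a^2U(z/a)\to-\operatorname{Re}(z^2)/2.\tag{A.3}$$

Take sequences $\eta\to0$, $d\ge0$ and $\varphi$ with $d-D_\eta\to x\in[-\infty,\infty]$. It suffices to show that $\limsup Q(d)\le(1-\alpha)\Phi(x)$ along a subsequence. For $x=\infty$ this is trivial.

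Let $x=-\infty$. For $s>0$ we have $\Lambda''(s)=\frac2\pi\{s/(1+s^2)-\arctan(1/s)\}<0$. So $\Lambda'$ decreases from $2/\pi$ to $0$ on $(0,\infty)$, and $U'(s)=s\Lambda''(s)<0$. For each fixed $z>0$, eventually $d=0$ or $d=a\Lambda'(s)$ with $s\ge z/a$. Now (A.2) and (A.3) give $\limsup|Q(d)|\le e^{-z^2/2}$. Let $z\to\infty$.

Let $x$ be finite. Along a subsequence, $\varphi(D_\eta+\cdot)-\alpha$ converges weak-$*$ in $L^\infty$ to some $\psi_\infty\le1-\alpha$. Then $Q(D_\eta+z)\to\int\psi_\infty(y)\Phi'(y-z)\,dy$ locally uniformly on $\mathbb C$. By (A.2) and (A.3),
$$\Big|\int\psi_\infty(y)\Phi'(y)e^{-zy}\,dy\Big|\le1,\qquad\operatorname{Re}z>0.$$
The part of this integral over $y>0$ is bounded for $\operatorname{Re}z>0$, so the part over $y<0$ is bounded there too. The latter is entire, is bounded for $\operatorname{Re}z\le0$, and tends to zero as $z\to-\infty$. By Liouville's theorem it vanishes. Hence $\psi_\infty=0$ a.e. on $(-\infty,0)$, and $\lim Q(d)\le(1-\alpha)\Phi(x)$. $\square$

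**Proof of Lemma 3.2.** If $V>3b$, then $T=0$ and $w(V)=0$. Now let $V\le3b$. The functions $\chi$ and $w$ are bounded by one and have Lipschitz constants $1$ and $1/b$. Since $S\chi(S)=\min(S^2,1)$,
$$\big|(1+6b)T-\min(S^2,1)\,w(V)\big|\le\sum_i|Z_i|\big(|Z_i|+Z_i^2/b\big)\le2V\le6b.$$
This proves the first two claims. The last holds because the factor multiplying $Z_i$ in (3.3) depends only on the other variables. $\square$

**Proof of Lemma 3.3.** Assume $b\le\alpha/6$. Since $M(\delta)\ge1$, we have $nh\ge2$, so each cell has at least $nh/4$ indices of either parity. The variables in step 3 are bounded by $b^2/2\le b$. By Lemma 3.2, $TT'\in[-6b,1]$, and so $0\le\varphi_{h,\delta}\le1$.

Condition on the observations with odd index. Then $T$ and $T'$ are independent. If $m$ is increasing, either $m\le\hat c$ on $I_k$ or $m\ge\hat c$ on $I_l$. Thus one of $T,T'$ is built from centered variables and has mean zero. This proves similarity.

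For the power bound, (3.1) shows that all pilot estimates lie within $\delta$ of the interval spanned by $m$ on their cells, except with probability at most $2h^{-1}e^{-cnh\delta^2}$. On this event, (D1) gives
$$\min(\hat m_{j-1},\hat m_{j+1})-3\xi\le m\le\max(\hat m_{j-1},\hat m_{j+1})+3\xi\quad\text{on }I_j.$$
By (D2), the maximum in step 2 is at least $8\xi$. Hence $m-\hat c\ge\delta$ on $I_k$ and $\hat c-m\ge\delta$ on $I_l$. As $\hat c$ lies between values of $m$, both differences are at most $1/\delta$.

For each of the two statistics we now have $ES\ge2$ and $\operatorname{Var}S\le EV\le b^2$, conditionally. So $S\ge1$ and $V\le b$ hold for both with probability at least $1-4b$. In that case $\varphi_{h,\delta}\ge TT'\ge1-24b$. $\square$

### A.2 Auxiliary results

**Lemma A.1** *Detectors for $\varepsilon_1$ and $-\varepsilon_1$ exist with $M(\delta)\le C\delta^{-\nu}$ under (A3). They exist with $M(\delta)\le\exp(C\delta^{-\gamma/(1-\gamma)})$ under the assumptions of Theorem 4.3(iii).*

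**Proof.** We use deconvolution kernels, as in Fan (1991). Let $\kappa_\delta$ be a smooth probability density supported in $[0,\delta]$, and let $G=I_{[0,1/\delta]}*\kappa_\delta$. Then $G=0$ on $(-\infty,0]$ and $G=1$ on $[\delta,1/\delta]$. Define $g$ by $\hat g(t)=\hat G(t)/\hat f(-t)$, so that
$$|\hat g(t)|\le\min(1/\delta,2/|t|)\,|\hat\kappa_\delta(t)|/|\hat f(t)|.$$
If $\hat g$ is integrable, then $Eg(\theta+\varepsilon_1)=G(\theta)$. The construction for $-\varepsilon_1$ is the same.

Under (A3) take $\kappa_\delta=\kappa(\cdot/\delta)/\delta$. Then $\|\hat g\|_1\le C\delta^{-(\nu+1)/2}$ and $\|\hat g\|_2^2\le C\delta^{-\nu}$. The claim follows from $Eg^2(\theta+\varepsilon_1)\le\|f\|_\infty\|g\|_2^2$.

In the second case we follow Ingham (1934). Let $\kappa_\delta$ be the infinite convolution of the uniform densities on $[0,a_j]$, where $a_j=B\max(j,J)^{-1/\gamma}$, $j\ge1$. Counting the factors that are at most $1/e$ gives
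$$|\hat\kappa_\delta(t)|\le\prod_j\min\Big(1,\frac2{a_j|t|}\Big)\le\exp\big(J+1-(B|t|/2e)^\gamma\big).$$
For a large constant $B$ we obtain $\|\hat g\|_1\le C\delta^{-1}e^J$. Finally, $\sum a_j\le CJ^{1-1/\gamma}\le\delta$ for an integer $J\asymp\delta^{-\gamma/(1-\gamma)}$. $\square$

**Lemma A.2** *Assume (A2) and $\omega(t)/\log t\to\infty$. Then $f$ has a smooth version, and for some $q>0$,*
$$\|f^{(k)}\|_1\le C^k\sup_{t\ge1}t^ke^{-q\omega(t)},\qquad k\ge1.$$

**Proof.** Take a smooth dyadic decomposition $f=\sum_{j\ge0}f*L_j$. Here $\hat L_j$ is supported in $\{|t|\le2^{j+2}\}$ and, for $j\ge1$, in $\{|t|\ge2^j\}$. The integrals $\int(1+|y|^p)|L_j(y)|\,dy$ are bounded in $j$. Therefore
$$\|f*L_j\|_\infty\le C2^je^{-\omega(2^j)},\qquad\int_{|y|>R}|f*L_j|\le CR^{-p}.$$
The choice $R=e^{\omega(2^j)/2}$ yields $\|f*L_j\|_1\le C2^{-j}e^{-q\omega(2^j)}$ with $q=\min(1,p)/4$. Bernstein's inequality gives $\|(f*L_j)^{(k)}\|_1\le2^{(j+2)k}\|f*L_j\|_1$. Sum over $j$. $\square$

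### A.3 Proofs of the main results

**Proof of Theorem 4.1.**

(i). Let $\theta^0$ be the projection of $\theta$ onto the cone of increasing vectors, and put $u=(\theta-\theta^0)/\|\theta-\theta^0\|$. The statistic $\langle u,Y\rangle/\sigma$ is normal with variance one. Its mean is nonpositive under $H_0$ and equals $d_-$ at $\theta$. Tests based on it give the lower bound.

For the upper bound, let $v$ attain $d_+$ and consider the means $\theta+v-\tau v/d_+$, $\tau\in\mathbb R$. They are increasing for $\tau\le0$ and equal $\theta$ at $\tau=d_+$. By sufficiency this submodel is equivalent to observing $\tau+Z$.

If $\theta$ is decreasing, $\theta^0$ is constant. Then $v=\theta^0-\theta$ is increasing, so $d_+=d_-$ and Lemma 3.1 applies.

(ii). Put $\bar\Delta=\int\Delta$ and consider $m=n^{-1/2}\{\bar\Delta+\tau(\Delta-\bar\Delta)/d\}$. This function is increasing for $\tau\le0$, and $\tau=d$ gives the alternative. Under (A1) the submodel is locally asymptotically normal with information one. The inequality
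$$\int\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy\le I(f)t^2/4\tag{A.4}$$
makes the power functions equicontinuous in $\tau$. Each subsequential limit is the power function of a test based on $\tau+Z$ (van der Vaart, 1998, Theorem 15.1). The limiting power is thus at most $\Pi_\eta(d)$.

For the converse, fix a small $s>0$. Choose $\ell\in C_c^\infty$ with $\operatorname{Var}\ell(\varepsilon_1)=1$ and $E\ell'(\varepsilon_1)>0$ close to $I(f)^{1/2}$. This is possible because $C_c^\infty$ is dense in $L^2(f)$. Let $\hat m_L$ and $\hat m_R$ be the pilot estimates from $(0,s]$ and $(1-s,1]$. For the remaining indices, let $v_i$ be the values $\Delta(i/n)$, centered and scaled so that $\sum v_i^2=1$. Use the test equal to $\alpha$ if $\hat m_R-\hat m_L>n^{-1/4}$, and otherwise equal to
$$\varphi_\eta(W_n),\qquad W_n=\sum_iv_i\,\ell(Y_i-\hat m_L).$$

Let $m$ be increasing. By (3.1), outside an event of uniformly vanishing probability, the second case implies $|m-\hat m_L|\le2n^{-1/4}$ on $(s,1-s]$. Condition on the pilot estimates. The function $t\mapsto E\ell(\varepsilon_1+t)$ increases near zero, while the $v_i$ decrease and sum to zero. Chebyshev's sum inequality shows that the conditional mean $\tau_n$ of $W_n$ is nonpositive. By the Berry–Esseen theorem, $W_n-\tau_n$ is asymptotically standard normal, uniformly in $m$ and in these pilot values. Since $\varphi_\eta$ is bounded and uniformly continuous, the test is asymptotically $\eta$-similar.

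Under $n^{-1/2}\Delta$, the second case has probability tending to one. Moreover, $\tau_n$ converges in probability to $E\ell'(\varepsilon_1)$ times the $L^2(s,1-s)$-distance from $\Delta$ to the constants. This can be made arbitrarily close to $d$. Lemma 3.1 completes the proof.

(iii). First let $\Delta$ have Lipschitz constant $L$. Consider the submodel $m_0(x)+n^{-1/2}\{\Delta(x)+(L-\tau)x\}$, which is locally asymptotically normal under either design. As in (ii), every subsequential limit of the power is a power function in a normal location model, and is therefore analytic in $\tau$. It equals $\alpha$ for $\tau\le0$, hence also at $\tau=L$. For continuous $\Delta$, approximate uniformly by Lipschitz functions and use (A.4). $\square$

**Proof of Theorem 4.2.** Call $\varepsilon_1$ *rigid* if every function $G(\theta)=Eg(\theta+\varepsilon_1)$, with $g$ bounded, that vanishes on $(-\infty,0]$ vanishes everywhere. All such functions $G$ are continuous.

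*If $\varepsilon_1$ or $-\varepsilon_1$ is rigid, then (T) holds.* Let $\varepsilon_1$ be rigid, let $\varphi$ be similar, and put $Q(\theta)=E_\theta\varphi-\alpha$. We show by induction on $j$ that $Q(\theta)=0$ whenever $\theta_j\le\dots\le\theta_n$. For $j=1$ this is similarity. Suppose it holds for $j$, and fix all coordinates but $\theta_j$, with $\theta_{j+1}\le\dots\le\theta_n$. Then $Q$ has the form $Eg(\theta_j+\varepsilon_j)$ and vanishes for $\theta_j\le\theta_{j+1}$. By rigidity it vanishes for all $\theta_j$. At $j=n$ we obtain (T). If $-\varepsilon_1$ is rigid, argue from the other end.

*If neither is rigid, then (C) holds.* Take a nonzero $G$ as above and translate it so that its support starts at $0$. We claim that the translates $G(\cdot-t)$, $t\ge0$, span a dense subspace of $L^2(0,1/\delta)$. Indeed, if $u$ is orthogonal to all of them, the convolution of $G$ with $u(1/\delta-\cdot)$ vanishes on $[0,1/\delta]$. Titchmarsh's theorem states that left endpoints of supports add under convolution, so $u=0$.

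Choose a finite combination $G_1$ of these translates within $L^2(0,1/\delta)$-distance $\sqrt\delta$ of the constant $2$. The function $\delta^{-1}\int_0^\delta G_1(\theta-t)\,dt$ vanishes for $\theta\le0$. By the Cauchy–Schwarz inequality it is at least one on $[\delta,1/\delta]$. The same operations applied to $g$ produce a $\delta$-detector. We obtain one for $-\varepsilon_1$ in the same way.

Take $h=1/\lceil\log n\rceil$, and let $\delta\to0$ so slowly that $\delta\ge h$ and $M(\delta)\le\sqrt n$ eventually. If $m$ is continuous and $m(x)>m(y)$ for some $x<y$, then (D1) and (D2) hold for large $n$ with $\xi=(m(x)-m(y))/20$. Lemma 3.3 gives (C).

*Sufficiency of (4.1).* By Paley and Wiener (1934, Theorem XII), a nonnegative $L^2$-function with finite logarithmic integral is the modulus of the Fourier transform of a function vanishing on $(-\infty,0)$. Choose such a $G$ with $|\hat G(t)|=|\hat f(t)|/(1+t^2)$. Then $\hat g(t)=\hat G(t)/\hat f(-t)$ is integrable, so $g$ is bounded. Its real or imaginary part shows that $\varepsilon_1$ is not rigid. The same holds for $-\varepsilon_1$.

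*Necessity under (A2).* If (4.1) fails, then $\int_1^\infty\omega(t)t^{-2}dt=\infty$. Convexity then forces $\omega(t)/\log t\to\infty$, so Lemma A.2 applies. Let $t_k$ be the smallest maximizer of $t^ke^{-q\omega(t)}$ on $[1,\infty)$. This sequence is increasing. For $u\ge0$, the right derivative of $q\omega(e^u)$ is at most $1+\#\{k\ge1:t_k\le e^u\}$. Hence
$$q\omega(t)\le q\omega(1)+\log t+\sum_{k\ge1}\log^+(t/t_k),\qquad t\ge1.$$
Integration against $t^{-2}$ gives $\sum1/t_k=\infty$.

By Lemma A.2, $\|G^{(k)}\|_\infty\le\|g\|_\infty(Ct_k)^k$. The Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) states that such bounds, with $t_k$ increasing and $\sum1/t_k=\infty$, define a quasi-analytic class. So a function $G$ that vanishes on a half-line vanishes identically, and $\varepsilon_1$ is rigid. $\square$

**Proof of Theorem 4.3.**

(i). We first prove (4.2) by approximating the alternative with a signed combination of null densities. This is related to the moment matching of Juditsky and Nemirovski (2002), but similarity allows weights of either sign.

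Put $\theta_i^0=m_0(i/n)$, $t_i=\theta_i-\theta_i^0$ and $p_i=f(\cdot-\theta_i)$. For small $s>0$ define nodes $u_{il}=(i(r+1)+l)s$, $l=0,\dots,r$. Let $w_{il}$ be the Lagrange basis polynomials of these $r+1$ nodes, evaluated at $t_i$. Then $\sum_lw_{il}u_{il}^j=t_i^j$ for $0\le j\le r$, and $|w_{il}|\le(2/s)^r$. Set
$$\tilde p_i=\sum_lw_{il}\,f(\cdot-\theta_i^0-u_{il}),\qquad\tilde P=\bigotimes_i\tilde p_i,\qquad P=\bigotimes_ip_i.$$
Every vector $(\theta_i^0+u_{il_i})_{i\le n}$ is increasing. So $\tilde P$ is a linear combination of null densities, and $\int(\varphi-\alpha)\tilde P=0$.

Insert the expansion from (A3) into $\tilde p_i-p_i$. The polynomial terms cancel, leaving
$$\|(\tilde p_i-p_i)(\cdot+\theta_i^0)\|_*\le C\big(|t_i|^{\nu/2}+s^{-r}(ns)^{\nu/2}\big).\tag{A.5}$$
Since $\int\tilde p_i=1$, the Cauchy–Schwarz inequality gives
$$\|\tilde P-P\|_1^2\le\prod_i\Big(1+\int\frac{(\tilde p_i-p_i)^2}{p_i}\Big)-1.\tag{A.6}$$
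We have $p_i\ge f_*(\cdot-\theta_i^0)$ and $r<\nu/2$. Letting $s\to0$ proves (4.2). In particular, the power at (2.1) tends to $\alpha$ when $n\delta_n^\nu\to0$.

Now let $x_n=\delta_nn^{1/\nu}\to\infty$. Take $\delta=\delta_nx_n^{-1/2}$ and $1/h=\lceil x_n^{1/2}\rceil$. Then
$$nh\delta^2\ge nh\delta^\nu\ge cx_n^{(\nu-1)/2}.$$
By Lemma A.1, both error terms in Lemma 3.3 tend to zero. Choose $x<y$ in an interval where $m_0$ is constant, with $\Delta(x)>\Delta(y)$, and put $\xi=\delta_n(\Delta(x)-\Delta(y))/20$. On any three consecutive cells, $m_n$ is within $o(\delta_n)$ of $m_0$ plus a constant. So $\xi\ge\delta$, (D1) and (D2) hold for large $n$, and the power tends to one.

(ii). Let $H=m(x)-m(y)$ be the largest drop of $m$ over pairs $x\le y$. Since $\inf_{u\ge t}m(u)\le m_I(t)\le\sup_{u\le t}m(u)$ and $m_I$ is increasing,
$$H/2\le\|m-m_I\|_\infty\le H.$$

Let $x_n\to\infty$. We may assume $x_n\le\log n$. Choose $h\asymp x_n^{1/(2\beta)}n^{-1/(\nu\beta+1)}$ and $\delta=h^\beta$. Then $nh\delta^\nu\to\infty$, and $nh\delta^2$ exceeds a positive power of $n$. Also $H/\delta\to\infty$ uniformly over the alternatives. Condition (D1) holds with $\xi=C\delta$, because affine functions are monotone.

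For (D2) it suffices to show that $m$ changes by at most $H/4+C\delta$ within distance $3h$ of $x$ and of $y$. This is immediate for $\beta\le1$. For $\beta>1$ it follows from
$$|m'(x)|,\ |m'(y)|\le H/(12h)+L(12h)^{\beta-1}.$$
If $y-x\ge12h$, this bound follows from Taylor's formula, since $m(y)\le m\le m(x)$ on $[x,y]$. If $y-x<12h<1$, one of $x,y$ is an interior local extremum, where $m'$ vanishes. The bound then follows from the Hölder condition. Lemma 3.3 gives uniform consistency.

Let $x_n\to0$. Take $m(x)=ch^\beta\kappa(x/h)$, with $c$ so small that $m\in\mathcal H(\beta,L)$. Choose $h$ so that $\max m=2x_nn^{-\beta/(\nu\beta+1)}$. This function belongs to the set of alternatives, and $\sum_i|m(i/n)|^\nu\le Cnh^{1+\nu\beta}\to0$. Apply (4.2) with $m_0=0$.

(iii). Put $r_n=(\log n)^{-(1-\gamma)/\gamma}$. If $\delta_n/r_n\to\infty$, take $\delta=(\delta_nr_n)^{1/2}$ and $h=1/\lceil\log n\rceil$. Lemma A.1 gives $M(\delta)\le n^{o(1)}$, and consistency follows as in (i).

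Let $\delta_n/r_n\to0$ and $k=\lceil2\log n\rceil$. By Lemma A.2, $\|f^{(k)}\|_1\le C^kk^{k/\gamma}$. Let $\tilde p_i$ be the Taylor polynomial of degree $k-1$ of $t\mapsto f(\cdot-\theta_i^0-t)$ at zero, evaluated at $t_i=\delta_n\Delta(i/n)$. For large $n$,
$$\|\tilde p_i-p_i\|_1\le\big(C\delta_nk^{(1-\gamma)/\gamma}\big)^k\le n^{-2}.$$
Thus $\|\tilde P-P\|_1\le(1+n^{-2})^n-1\to0$. The smooth function $\theta\mapsto E_\theta\varphi-\alpha$ vanishes on the cone of increasing vectors, which is the closure of its interior. So it vanishes at $\theta^0$ together with all its partial derivatives. Therefore $\int(\varphi-\alpha)\tilde P=0$, and the power tends to $\alpha$. $\square$

**Proof of Theorem 4.4.** Let $x_n\to\infty$ be the ratio in the first claim. Put $\delta=\delta_nx_n^{-1/2}$ and $1/h=\lceil x_n^{1/2}\rceil$. For those $n$ at which $n^{-1/\nu}$ is the smaller term, use $\varphi_{h,\delta}$ as in Theorem 4.3(i). For the other $n$, reject if $\hat m_k-\hat m_l>2\delta$ for some $k<l$, and otherwise reject with probability $\alpha$. By (3.1), the first event has null probability at most $2h^{-1}e^{-cnh\delta^2}\le\eta_n$ for large $n$. Under (2.1) its probability tends to one.

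For the second claim we may pass to subsequences. If $\lambda_n=O(\log n)$, then $n\delta_n^2\to0$. Condition (A3) gives $\|f(\cdot-t)-f\|_*\le C|t|$. The total variation distance between the laws under $m_n$ and $m_0$ therefore tends to zero, and the claim follows.

Now let $\lambda_n/\log n\to\infty$. Use $\tilde P$ from the proof of (4.2) with $s=n^{-C_0}$. Choose $C_0$ so large that the nodes and the last term in (A.5) are $O(1/n)$. Then $\|\tilde P-P\|_1\to0$ by (A.6). Put $q_i=f(\cdot-\theta_i^0-u_{i0})$ and $e_i=\tilde p_i-q_i$. We have $\int e_i=0$ and
$$\sum_i\int e_i^2/q_i\le W:=C(n\delta_n^2+1).$$
Expand $\tilde P=\bigotimes(q_i+e_i)$, and let $\tilde P_J$ collect the terms with at most $J$ factors $e_i$. The terms are orthogonal in $L^2(1/\bigotimes q_i)$. Hence, for $J\ge6W$,
$$\|\tilde P-\tilde P_J\|_1^2\le\sum_{j>J}W^j/j!\le2^{-J}.$$
Furthermore, $\tilde P_J$ is a combination of null densities whose coefficients have absolute sum at most $(n+1)^J(Cs^{-r})^J\le n^{C_1J}$. Therefore
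$$|E_{m_n}\varphi-\alpha|\le\eta_nn^{C_1J}+2^{-J/2}+o(1).$$
Take $J=\lfloor\lambda_n/(2C_1\log n)\rfloor$. Then $J\to\infty$ and $W/J\to0$, and the first term is at most $\eta_n^{1/2}$. $\square$

## B References

D. W. K. Andrews (2012). *Similar-on-the-boundary tests for moment inequalities exist, but have poor power.* Cowles Foundation Discussion Paper 1815R.

Y. Baraud, S. Huet and B. Laurent (2005). *Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function.* Ann. Statist. 33, 214–257.

M. Birke and N. Neumeyer (2013). *Testing monotonicity of regression functions – an empirical process approach.* Scand. J. Statist. 40, 438–454. Preprint of April 2010.

D. Chetverikov (2019). *Testing regression monotonicity in econometric models.* Econometric Theory 35, 729–776.

H. Dette, M. Kroll and S. Volgushev (2026). *Limiting properties of monotone rearrangements of estimators when the truth is flat.* arXiv:2608.25811.

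L. Dümbgen and V. G. Spokoiny (2001). *Multiscale testing of qualitative hypotheses.* Ann. Statist. 29, 124–152.

J. Fan (1991). *On the optimal rates of convergence for nonparametric deconvolution problems.* Ann. Statist. 19, 1257–1272.

Z. Fang and J. Seo (2021). *A projection framework for testing shape restrictions that form convex cones.* Econometrica 89, 2439–2458.

P. Hall and N. E. Heckman (2000). *Testing for monotonicity of a regression mean by calibrating for linear functions.* Ann. Statist. 28, 20–39.

K. Hirano and J. R. Porter (2012). *Impossibility results for nondifferentiable functionals.* Econometrica 80, 1769–1790.

W. Hoeffding (1977). *Some incomplete and boundedly complete families of distributions.* Ann. Statist. 5, 278–291.

L. Hörmander (1990). *The analysis of linear partial differential operators I.* 2nd ed., Springer, Berlin.

I. A. Ibragimov and R. Z. Has'minskii (1981). *Statistical estimation: asymptotic theory.* Springer, New York.

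A. E. Ingham (1934). *A note on Fourier transforms.* J. London Math. Soc. 9, 29–32.

A. Juditsky and A. Nemirovski (2002). *On nonparametric tests of positivity/monotonicity/convexity.* Ann. Statist. 30, 498–527.

M. G. Krein (1945). *On a problem of extrapolation of A. N. Kolmogorov.* Dokl. Akad. Nauk SSSR 46, 306–309.

E. L. Lehmann (1952). *Testing multiparameter hypotheses.* Ann. Math. Statist. 23, 541–552.

B. Nyman (1950). *On the one-dimensional translation group and semi-group in certain function spaces.* Thesis, Uppsala.

R. E. A. C. Paley and N. Wiener (1934). *Fourier transforms in the complex domain.* American Mathematical Society, New York.

A. W. van der Vaart (1998). *Asymptotic statistics.* Cambridge University Press, Cambridge.
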